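# Dual Optimistic Ascent and the Augmented Lagrangian Method Share a Stability Threshold at Every KKT Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual optimistic ascent (PI control) and gradient descent–ascent on the Augmented Lagrangian solve constrained problems with one gradient step per multiplier update. Ramirez and Lacoste-Julien showed that the two methods have the same stable points, and that these are the solutions satisfying the second-order sufficient condition. Their characterization assumes strict complementarity and linearly independent constraint gradients. We remove both assumptions and determine how much optimism is needed. Every KKT pair has a critical coefficient, common to the two methods, which is finite exactly when the second-order sufficient condition holds. Above it, both methods converge locally at a linear rate under an explicit step-size bound, even when the multipliers are not unique. Below it, both lose linear stability for small dual step-sizes. When it is infinite, no hyperparameters make either method linearly stable. We also give an exact Augmented Lagrangian form of dual optimistic ascent for inequality constraints, and prove that it converges globally on convex problems with such constraints.

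## 1 Introduction

Large constrained learning problems are usually solved by alternating a gradient step on the model with an update of the Lagrange multipliers. Plain gradient ascent on the multipliers tends to oscillate. One remedy adds an optimistic, or proportional, term to the dual update (Stooke et al., 2020; Sohrabi et al., 2024). Another adds a quadratic penalty to the Lagrangian (Rockafellar, 1973).

Ramirez and Lacoste-Julien (2025) connected these remedies. For equality constraints, the two methods produce the same primal iterates (their Theorem 1). For inequality constraints, they are stable at the same strictly complementary KKT points (their Theorem 2). If the active constraint gradients are also linearly independent, stability for all large optimism coefficients, with suitable step-sizes, is equivalent to second-order sufficiency (their Theorem 3).

Their analysis uses the spectrum of a Jacobian, which has two limitations: ① without strict complementarity, the update need not be differentiable at the solution; and ② with dependent active gradients, the Jacobian has the eigenvalue one whenever it exists. Listing an active constraint twice is enough to cause the second problem.

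This paper gives a characterization that needs neither assumption. Our main result, Theorem 1 in §3, assigns to every KKT pair a number $\bar c\in[0,\infty]$ that is the stability threshold of both methods. It covers solutions near which the Augmented Lagrangian is non-convex for every penalty. In §4 we deduce that second-order sufficiency alone is necessary and sufficient for either method to be stabilizable. We also settle the convex inequality-constrained case, which Ramirez and Lacoste-Julien left open (Theorem 2). Finally, we show that the equivalence can fail at degenerate points if the primal step-size is unrestricted (Proposition 2).

**Scope.** We consider deterministic iterations with constant hyperparameters and gradient descent as the primal optimizer. Our convergence results for non-convex problems are local.

## 2 Background

### 2.1 Constrained Optimization

Let $f:\mathbb R^d\to\mathbb R$, $g:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^d\to\mathbb R^n$ be twice continuously differentiable. We study

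$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0.$$

Write $G=(g,h)$, $Y=\mathbb R^m_+\times\mathbb R^n$ and $L(x,y)=f(x)+\langle y,G(x)\rangle$. Norms are Euclidean, and $P_C$ is the projection onto a closed convex set $C$.

**Definitions.** A pair $(x^*,y^*)$ is a *KKT pair* if $\nabla_xL(x^*,y^*)=0$ and $y^*=P_Y(y^*+G(x^*))$. Fix such a pair, and let $\Lambda$ be the set of all multipliers that form a KKT pair with $x^*$. The constraints fall into three groups:

- $E$ contains the equalities and the inequalities with $y_i^*>0$.
- $W$ contains the inequalities with $g_i(x^*)=0=y_i^*$.
- $I$ contains the inequalities with $g_i(x^*)<0$.

Set

$$A=\nabla_x^2L(x^*,y^*),\qquad B=\nabla G_{E\cup W}(x^*),\qquad K=\mathbb R^E\times\mathbb R_+^W.$$

*Strict complementarity* means that $W=\emptyset$. The *linear independence constraint qualification* (LICQ) means that $B$ has full row rank. We assume neither.

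The *critical cone* is

$$\mathcal C=\{\xi:(B\xi)_E=0,\ (B\xi)_W\le0\}=\{\xi:P_KB\xi=0\}.$$

The *second-order sufficient condition* (SOSC) holds if $\xi^\top A\xi>0$ for all nonzero $\xi\in\mathcal C$.

### 2.2 Dual Optimistic Ascent

Let $\tau>0$ and $\eta>0$ be the primal and dual step-sizes. With optimism coefficient $c$, the method is

$$\begin{aligned}y_{t+1}&=P_Y\big(y_t+\eta G(x_t)+c\,[G(x_t)-G(x_{t-1})]\big),\\ x_{t+1}&=x_t-\tau\nabla_xL(x_t,y_{t+1}).\end{aligned}\tag{OA}$$

As in Ramirez and Lacoste-Julien (2025), we assume $0<\eta\le c$ throughout.

**Literature gaps.** For convex problems and $c=\eta$, (OA) is an instance of the method of Hamedani and Aybat (2021). Aybat and Wang (2026) prove linear rates for restarted versions of that method under metric subregularity. Zhu et al. (2023) study related schemes for convex problems with affine conic constraints.

Recent work on PI control has been largely in continuous time. Centorrino et al. (2026) identify a different, anti-windup controller with an Augmented Lagrangian flow. They prove convergence for convex problems and local exponential stability for regular nonlinear equality constraints. Liu and Hu (2026) find the exact stability boundary of a Fischer–Burmeister PI flow with one active constraint, assuming strict complementarity and LICQ. As the integral gain tends to zero, their boundary becomes the corresponding special case of our threshold. To our knowledge, no earlier result covers (OA) at degenerate solutions of non-convex problems.

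### 2.3 The Augmented Lagrangian Method

The Augmented Lagrangian is $L_c(x,y)=f(x)+\frac1{2c}\big(\|P_Y(y+cG(x))\|^2-\|y\|^2\big)$. Alternating gradient descent–ascent on it reads

$$\begin{aligned}x_{t+1}&=x_t-\tau\nabla_xL\big(x_t,P_Y(y_t+cG(x_t))\big),\\ y_{t+1}&=\big(1-\tfrac\eta c\big)y_t+\tfrac\eta cP_Y\big(y_t+cG(x_{t+1})\big).\end{aligned}\tag{AL}$$

**Degenerate solutions.** The closest precedent for our result concerns the classical Method of Multipliers. Fernández and Solodov (2012) proved that it converges locally linearly under SOSC alone, and Hang and Sarabi (2021) extended this to composite problems. These theorems require a sufficiently large penalty and increasingly accurate minimization of $L_c$, so they do not apply to a single gradient step. Rockafellar (2023) works under a stronger second-order condition, which makes $L_c$ locally convex. The exponential stability results of Qu and Li (2019) and Tang et al. (2020) for gradient dynamics on $L_c$ assume convexity and constraint regularity.

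## 3 The Two Methods Share a Stability Threshold

### 3.1 An Exact Form for Inequality Constraints

The iterates of (OA) and (AL) differ when there are inequality constraints. The difference can be described exactly using slack variables. Let $S=\mathbb R_+^m\times\{0\}^n$ and

$$\tilde L_c(x,s,\zeta)=f(x)+\langle\zeta,G(x)+s\rangle+\tfrac c2\|G(x)+s\|^2.$$

**Proposition 1 (Matching iterates).** *Let $\gamma=c/(c+\eta)$, $s_{-1}=0$ and $\zeta_{-1}=y_0-cG(x_{-1})$. The primal iterates of (OA) coincide with those of*

$$\begin{aligned}s_t&=\operatorname*{argmin}_{s\in\gamma s_{t-1}+S}\tilde L_{c+\eta}(x_t,s,\zeta_{t-1}),\\ \zeta_t&=\zeta_{t-1}+\eta\,(G(x_t)+s_t),\\ x_{t+1}&=x_t-\tau\nabla_x\tilde L_c(x_t,s_t,\zeta_t).\end{aligned}$$

*Proof.* See Appendix A.1.

For $m=0$ this is Theorem 1 of Ramirez and Lacoste-Julien. In general $L_c=\min_{s\in S}\tilde L_c$, so (AL) chooses its slacks afresh at each step, whereas (OA) must keep a fraction $\gamma$ of each previous slack. We next show that this difference does not move the stability threshold.

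### 3.2 General KKT Points

When multipliers are not unique, stability must be measured relative to the whole multiplier set. The state of (AL) is $z_t=(x_t,y_t)$ and the state of (OA) is $z_t=(x_t,x_{t-1},y_t)$, always with $y_t\in Y$. Let $Z$ be the set of states whose primal entries equal $x^*$ and whose multiplier lies in $\Lambda$. Let $z^*\in Z$ be the state with multiplier $y^*$.

**Definition 1 (Linear stability).** A method is *linearly stable* at $(x^*,y^*)$ if there are $C>0$ and $\rho\in(0,1)$ such that every trajectory starting sufficiently near $z^*$ has a limit $z_\infty\in Z$ with

$$\|z_t-z_\infty\|\le C\rho^t\operatorname{dist}(z_0,Z)\qquad\text{for all }t\ge0.$$

Under strict complementarity and LICQ, this says that the Jacobian of the update has spectral radius below one, which is the notion used by Ramirez and Lacoste-Julien.

**Definition 2 (Critical coefficient).** For $r\ge0$, let

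$$\phi(r)=\min_{\|\xi\|=1}\big\{\xi^\top A\xi+r\|P_KB\xi\|^2\big\},\qquad \bar c=\inf\{r\ge0:\phi(r)>0\},$$

with $\inf\emptyset=\infty$.

**Theorem 1 (Common stability threshold).** *Let $(x^*,y^*)$ be any KKT pair. Then $\bar c<\infty$ if and only if SOSC holds. Moreover:*

**(a)** *If $c>\bar c$, both (OA) and (AL) are linearly stable at $(x^*,y^*)$ whenever*

$$0<\eta\le c,\qquad 0<\tau\le\frac{\phi(c)^2}{6\,(\|A\|+c\|B\|^2)^3}.$$

**(b)** *If $c<\bar c<\infty$, then for every $\tau>0$ and all sufficiently small $\eta$, neither method is linearly stable there. It suffices that, for some $r\in(c,\bar c)$,*

$$\eta<(r-c)\,\frac{\tau|\phi(r)|}{1+\tau|\phi(r)|}.$$

**(c)** *If $\bar c=\infty$, neither method is linearly stable there for any $c$, $\eta$ and $\tau$.*

*Proof.* See Appendices A.2–A.5. Lemma 1 there shows that the upper bounds in (a) and (b) are positive.

The proof replaces the Jacobian by a piecewise linear model. After a change of variables, the models of the two methods satisfy the same pair of energy inequalities, which gives (a). They also share explicit non-convergent trajectories, which give (b) and (c).

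## 4 Implications and Discussion

### 4.1 Characterizing the Stable Points

**Corollary 1.** *At any KKT pair, the following are equivalent:*

1. *SOSC holds.*
2. *(OA) is linearly stable for some hyperparameters.*
3. *(AL) is linearly stable for some hyperparameters.*

*For a fixed $c\ne\bar c$, each method is linearly stable for all sufficiently small $(\tau,\eta)$ if and only if $c>\bar c$.*

*Proof.* The equivalence follows from parts (a) and (c) of Theorem 1. The last statement also uses part (b). ∎

Corollary 1 contains Theorem 3 of Ramirez and Lacoste-Julien and removes both of its regularity assumptions.

**Example.** Consider

$$\min_{x\in\mathbb R^3}\ \tfrac12\|x\|^2+2x_1x_2\quad\text{subject to}\quad x_1\le0,\quad x_2\le0,\quad x_3^2\le0,$$

at $x^*=0$ and $y^*=0$. The multiplier set $\{0\}^2\times\mathbb R_+$ is unbounded, and none of its elements is strictly complementary. On $\{x_1<0,\ x_2<0,\ x_3=0\}$, the function $L_c(\cdot,0)$ equals $f$, which has negative curvature along $(1,-1,0)$. Hence no penalty makes it convex near $x^*$.

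The expression minimized in Definition 2 is $\|\xi\|^2+4\xi_1\xi_2+r[\xi_1]_+^2+r[\xi_2]_+^2$. It is positive on the unit sphere exactly when $r>3$. Thus $\bar c=3$, and Theorem 1(a) applies for every $c>3$.

### 4.2 Convergence on Convex Problems

Let $\Sigma$ be the set of all KKT pairs, and define the residual

$$\mathcal R(x,y)=\|\nabla_xL(x,y)\|+\|y-P_Y(y+\eta G(x))\|.$$

We say that the *error bound* holds at a KKT pair if $\operatorname{dist}((x,y),\Sigma)\le C\,\mathcal R(x,y)$ for all nearby $(x,y)$ with $y\in Y$. The value of $\eta$ affects only the constant. The error bound holds at every KKT pair satisfying SOSC (Hager and Gowda, 1999; Fischer, 2002). It also holds at every KKT pair of a linear or quadratic program (Robinson, 1981).

**Theorem 2 (Global convergence).** *Suppose that $f$ and each $g_i$ are convex, $h$ is affine, and $\Sigma\ne\emptyset$. Fix $0<\eta\le c$ and any initial state. For all sufficiently small $\tau$, the iterates $(x_t,y_t)$ of (OA) converge to a KKT pair. If the error bound holds at that pair, the convergence is R-linear.*

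*Proof.* See Appendix A.6.

The theorem allows nonlinear inequality constraints and non-unique solutions, and it needs no restarts. The linear rate does require some additional hypothesis. For $\min x_1^4$ subject to $x_2=0$, the first coordinate performs gradient descent on $x_1^4$ and converges sublinearly.

### 4.3 Limits of the Equivalence

Under strict complementarity, Theorem 2 of Ramirez and Lacoste-Julien compares the two methods at arbitrary primal step-sizes. That stronger form of equivalence does not extend to degenerate points.

**Proposition 2 (Separation at large step-sizes).** *Consider $\min\frac12x^2$ subject to $x\le0$, with $\tau=1$ and $c=\eta=2$. At the KKT pair $(0,0)$, (AL) is linearly stable, while (OA) has unbounded trajectories starting arbitrarily nearby.*

*Proof.* See Appendix A.7.

This problem is strongly convex and satisfies LICQ. Only strict complementarity fails.

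## 5 Conclusion

At every KKT pair, dual optimistic ascent and the single-step Augmented Lagrangian method have the same critical coefficient. Second-order sufficiency is exactly the condition under which either method can be made linearly stable.

Theorem 1 does not decide the boundary case $c=\bar c$ or assert that the two rates are equal, and we have not optimized its step-size bound. Adaptive primal optimizers and global convergence on non-convex problems are not addressed.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Run the slack iteration and set $y_{t+1}=\zeta_t+c(G(x_t)+s_t)$. At $t=-1$ this agrees with the given $y_0$. The primal step is then $x_{t+1}=x_t-\tau\nabla_xL(x_t,y_{t+1})$, and

$$y_{t+1}=\zeta_{t-1}+(c+\eta)(G(x_t)+s_t)=\nabla_s\tilde L_{c+\eta}(x_t,s_t,\zeta_{t-1}).$$

Let $n_t=(c+\eta)(s_t-\gamma s_{t-1})\in S$. Optimality of $s_t$ gives $y_{t+1}\in Y$ and $\langle y_{t+1},n_t\rangle=0$. Substituting $\zeta_{t-1}=y_t-c(G(x_{t-1})+s_{t-1})$ gives

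$$y_{t+1}-n_t=y_t+\eta G(x_t)+c\,[G(x_t)-G(x_{t-1})].$$

Since $-S$ is the polar cone of $Y$, the projection of this vector onto $Y$ is $y_{t+1}$. This is the dual step of (OA). ∎

### A.2 The Critical Coefficient

The equivalence in the next lemma is the familiar link between SOSC and quadratic growth of the Augmented Lagrangian (see Hang and Sarabi, 2021).

**Lemma 1.** *The function $\phi$ is continuous, concave and nondecreasing. SOSC holds if and only if $\bar c<\infty$. In that case, $\phi(r)>0$ for $r>\bar c$ and $\phi(r)<0$ for $0\le r<\bar c$.*

*Proof.* The function $\phi$ is a minimum of affine functions with slopes in $[0,\|B\|^2]$, which gives the first claim.

If SOSC fails, a unit vector $\xi\in\mathcal C$ with $\xi^\top A\xi\le0$ shows that $\phi\le0$ everywhere. Conversely, suppose that $\phi\le0$ everywhere, and let $\xi_r$ attain $\phi(r)$. Then $\xi_r^\top A\xi_r\le0$ and $\|P_KB\xi_r\|^2\le\|A\|/r$. Any cluster point of $\xi_r$ as $r\to\infty$ violates SOSC.

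Now let $\bar c<\infty$. Monotonicity gives $\phi>0$ on $(\bar c,\infty)$. If $\phi(r)\ge0$ for some $r<\bar c$, concavity gives $\phi>0$ on $(r,\bar c+1]$, contradicting the definition of $\bar c$. ∎

### A.3 Reduction to a Piecewise Linear Model

Fix one of the two methods. Translate the state so that $z^*=0$, and let $T$ be the one-step map. We define its *model* $T_0$ on the cone $\mathcal D$ of states with dual part in $K\times\mathbb R_+^I$.

On the primal variables and the multipliers indexed by $E\cup W$, the map $T_0$ is the same method with $(f,G,Y)$ replaced by $(\frac12x^\top Ax,\ Bx,\ K)$. On the multipliers indexed by $I$, it is multiplication by $0$ for (OA) and by $1-\eta/c$ for (AL). Let

$$N=\{\nu\in K:B^\top\nu=0\}.$$

Let $Z_0$ be the cone of states with zero primal part and dual part in $N\times\{0\}$, and write $D(z)=\operatorname{dist}(z,Z_0)$. The map $T_0:\mathcal D\to\mathcal D$ is Lipschitz and positively homogeneous, and it fixes every point of $Z_0$.

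The next lemma adapts the principle of stability by homogeneous approximation (cf. Rosier, 1992) to a set of fixed points.

**Lemma 2.** *The method is linearly stable at $(x^*,y^*)$ if and only if there are $C>0$ and $\rho\in(0,1)$ such that*

$$D(T_0^tz)\le C\rho^tD(z)\qquad\text{for all }z\in\mathcal D,\ t\ge0.\tag{1}$$

*Proof.* Near the origin, the translated state space coincides with $\mathcal D$ and the translated set $Z$ coincides with $Z_0$. On a small ball, $D$ is therefore also the distance to $Z$.

**The approximation error.** We claim that

$$\|Tz-T_0z\|=o(1)\,D(z)\qquad\text{as }z\to0\text{ in }\mathcal D.\tag{2}$$

For small $z$, each projection $P_Y$ in the update acts as the identity on $E$, takes the positive part on $W$, and returns zero on $I$. The projections thus agree with those of the model. For small $\xi$, and small $\zeta$ supported on $E\cup W$,

$$\begin{aligned}G_{E\cup W}(x^*+\xi)&=B\xi+o(\|\xi\|),\\ \nabla_xL(x^*+\xi,y^*+\zeta)&=A\xi+B^\top\zeta+o(\|\xi\|)+O(\|\zeta\|\|\xi\|).\end{aligned}$$

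Every primal entry of $z$ has norm at most $D(z)$, and projections are nonexpansive. This proves (2) for (OA) and for the primal step of (AL). The new primal entry in (AL) is $O(D(z))$, because $T_0$ is Lipschitz and fixes $Z_0$. Applying the first expansion to this entry proves (2) for the dual step.

Let $\Theta=\operatorname{Lip}(T_0)+2$. Given $\varepsilon\in(0,1]$, choose a ball about the origin on which the error in (2) is at most $\varepsilon D(z)$. On that ball, comparison with the nearest point of $Z_0$ gives

$$\|Tz-z\|\le\Theta D(z),\qquad D(Tz)\le\Theta D(z).$$

If $z,\dots,T^{k-1}z$ lie in the ball, summing the propagated errors gives

$$\|T^kz-T_0^kz\|\le\varepsilon k\Theta^kD(z).\tag{3}$$

**Sufficiency.** Assume (1). Choose $k\ge1$ with $C\rho^k\le\frac14$, and then $\varepsilon$ with $\varepsilon k\Theta^k\le\frac14$. While the trajectory remains in the ball, (3) shows that $D$ at least halves every $k$ steps. Hence

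$$D(z_t)\le\Theta^k2^{-\lfloor t/k\rfloor}D(z_0).$$

The distance travelled, up to and including a first exit step, is then at most $2k\Theta^{k+1}D(z_0)$. Since $D(z_0)\le\|z_0\|$, a trajectory starting close enough to the origin never exits. Its step lengths are bounded by a geometric sequence times $D(z_0)$, and its limit lies in $Z_0$. This is linear stability.

**Necessity.** Fix $z\in\mathcal D$ and $t$. By (3) and homogeneity, $T^t(\alpha z)/\alpha\to T_0^tz$ as $\alpha\downarrow0$. Linear stability gives $D(T^t(\alpha z))\le C\rho^t\alpha D(z)$ for small $\alpha$. Dividing by $\alpha$ and taking the limit gives (1). ∎

In the model, the multipliers indexed by $I$ are decoupled and decay geometrically. We omit them in A.4 and A.5, where $(x_t,y_t)$ denotes a model trajectory.

### A.4 Stability Above the Threshold

Let $\ell=\|A\|+c\|B\|^2$. For $k>0$ and $\zeta\in K$, define

$$U_k(b,\zeta)=\frac{P_K(\zeta+kb)-\zeta}{k}.$$

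The vector $u=U_k(b,\zeta)$ has entries $b_i$ on $E$ and $\max\{b_i,-\zeta_i/k\}$ on $W$. So for each $i$, either $u_i=b_i$, or $i\in W$ and $b_i<u_i=-\zeta_i/k\le0$. Checking these two cases gives

$$\|P_Kb\|^2\le\|u\|^2\le\langle u,b\rangle\le\|b\|^2,\tag{4}$$

$$\langle\zeta+ku,\,u-b\rangle=0,\qquad\langle\nu,u-b\rangle\ge0\quad\text{for all }\nu\in K.\tag{5}$$

**A common form.** For $t\ge1$, define the following quantities, where $b_t=Bw_t$.

| | $w_t$ | $\zeta_t$ | $u_t$ | $u_t'$ |
|---|---|---|---|---|
| (OA) | $x_t+\frac c\eta(x_t-x_{t-1})$ | $y_t$ | $U_\eta(b_t,\zeta_t)$ | $u_t$ |
| (AL) | $x_t$ | $y_{t-1}$ | $U_c(b_t,\zeta_t)$ | $U_c(b_t,\zeta_{t+1})$ |

For (OA), $w_t$ is an extrapolated iterate of the kind used by Chambolle and Pock (2011). In both cases $\zeta_t\in K$, and

$$\zeta_{t+1}=\zeta_t+\eta u_t,\qquad w_{t+1}=w_t-\tau v_t,\tag{6}$$

where

$$v_t=Aw_t+B^\top q_t,\qquad q_t=\zeta_{t+1}+cu_t'.$$

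For (AL), this restates the updates. For (OA), the dual update is $y_{t+1}=P_K(y_t+\eta Bw_t)$, which is the first equation. The second follows by taking $1+c/\eta$ times the primal update at time $t$ and subtracting $c/\eta$ times the update at time $t-1$.

Write $\Delta_t=\operatorname{dist}(\zeta_t,N)$.

**Lemma 3.** *For each method and all $t\ge1$, there are numbers $e_t\in[0,\|b_t\|^2]$ and $\chi_t$ such that*

$$\langle q_t,b_t\rangle\ge\frac{\Delta_{t+1}^2-\Delta_t^2}{2\eta}+c\|P_Kb_t\|^2+\frac\eta2e_t,\tag{7}$$

$$\chi_{t+1}-\chi_t\le\eta e_t-\tau\|v_t\|^2+\tau\ell\|w_t\|\|v_t\|+\frac{\tau^2\ell}2\|v_t\|^2,\tag{8}$$

$$|\chi_t|\le\|B\|\,\Delta_t\|w_t\|+\frac\ell2\|w_t\|^2.\tag{9}$$

*Proof.* Let $\nu$ be the point of $N$ nearest to $\zeta_t$. Since $\langle\nu,b_t\rangle=0$,

$$|\langle\zeta_t,b_t\rangle|\le\|B\|\,\Delta_t\|w_t\|.\tag{10}$$

By (5), we also have $\langle\nu,u_t\rangle\ge0$. Therefore

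$$\frac{\Delta_{t+1}^2-\Delta_t^2}{2\eta}\le\frac{\|\zeta_{t+1}-\nu\|^2-\|\zeta_t-\nu\|^2}{2\eta}\le\langle\zeta_{t+1},u_t\rangle-\frac\eta2\|u_t\|^2.\tag{11}$$

**Dual optimistic ascent.** Take $e_t=\langle u_t,b_t\rangle$ and $\chi_t=\langle\zeta_t,b_t\rangle$. The bounds on $e_t$ follow from (4), and (9) follows from (10).

By (5) with $k=\eta$, we have $\langle q_t,b_t\rangle=\langle\zeta_{t+1},u_t\rangle+ce_t$. By (4) and $\eta\le c$,

$$\tfrac\eta2\|u_t\|^2+\big(c-\tfrac\eta2\big)e_t\ge c\|P_Kb_t\|^2.$$

Together with (11), these give (7).

Next, (6) gives $\chi_{t+1}-\chi_t=\eta e_t-\tau\langle B^\top\zeta_{t+1},v_t\rangle$. Here $B^\top\zeta_{t+1}=v_t-(Aw_t+cB^\top u_t)$, and the term in parentheses has norm at most $\ell\|w_t\|$ by (4). This proves (8).

**The Augmented Lagrangian method.** Take $e_t=\|u_t\|^2$ and $\chi_t=\psi(b_t,\zeta_t)$, where

$$\psi(b,\zeta)=\max_{q\in K}\Big\{\langle q,b\rangle-\frac1{2c}\|q-\zeta\|^2\Big\}=\frac{\|P_K(\zeta+cb)\|^2-\|\zeta\|^2}{2c}.$$

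The bounds on $e_t$ again follow from (4). For $\zeta\in K$, choosing $q=\zeta$ gives $\psi\ge\langle\zeta,b\rangle$, and dropping the constraint gives $\psi\le\langle\zeta,b\rangle+\frac c2\|b\|^2$. With (10), this proves (9).

The vectors $u_t'$ and $u_t$ agree on $E$. We claim that $u_{t,i}'\ge u_{t,i}$ for $i\in W$. This is clear if $u_{t,i}=b_{t,i}$. Otherwise $u_{t,i}=-\zeta_{t,i}/c\le0$, so $\zeta_{t+1,i}\le\zeta_{t,i}$ and $u_{t,i}'\ge-\zeta_{t+1,i}/c\ge u_{t,i}$. Using (5), this claim and (4),

$$\langle q_t,b_t\rangle=\langle q_t,u_t'\rangle=\langle\zeta_{t+1},u_t'\rangle+c\|u_t'\|^2\ge\langle\zeta_{t+1},u_t\rangle+c\|P_Kb_t\|^2.$$

With (11), this proves (7).

The function $\psi$ is concave in $\zeta$, being a partial maximum of a function jointly concave in $(q,\zeta)$. Its gradient in $\zeta$ is $U_c(b,\zeta)$, so

$$\psi(b_t,\zeta_{t+1})\le\chi_t+\eta e_t.$$

Its gradient in $b$ is $P_K(\zeta+cb)$, which is $c$-Lipschitz in $b$, so

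$$\chi_{t+1}\le\psi(b_t,\zeta_{t+1})-\tau\langle B^\top q_t,v_t\rangle+\frac{c\tau^2}2\|Bv_t\|^2.$$

Substituting $B^\top q_t=v_t-Aw_t$ proves (8). ∎

**Proof of Theorem 1(a).** Let $\kappa=\phi(c)$. Then $0<\kappa\le\ell$, and the hypothesis reads $\tau\le\kappa^2/(6\ell^3)$. In particular, $\tau\ell\le\frac16$. Set $\theta=\kappa/(2\ell)\le\frac12$ and

$$H_t=\frac{\|w_t\|^2}{2\tau}+\frac{\Delta_t^2}{2\eta},\qquad V_t=H_t+\big(\tfrac12+\theta\big)\chi_t.$$

Adding a primal–dual cross term to the energy is a standard device in the convex case (Qu and Li, 2019). By (9) and $\eta\|B\|^2\le\ell$,

$$|\chi_t|\le(\sqrt{\tau\ell}+\tau\ell)H_t\le\tfrac23H_t,\qquad\text{so}\qquad\tfrac13H_t\le V_t\le\tfrac53H_t.\tag{12}$$

From (6),

$$\frac{\|w_{t+1}\|^2-\|w_t\|^2}{2\tau}=-w_t^\top Aw_t-\langle q_t,b_t\rangle+\frac\tau2\|v_t\|^2.$$

The definition of $\phi$ gives $w_t^\top Aw_t+c\|P_Kb_t\|^2\ge\kappa\|w_t\|^2$. Hence (7) yields

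$$H_{t+1}-H_t\le-\kappa\|w_t\|^2-\frac\eta2e_t+\frac\tau2\|v_t\|^2.$$

Adding $\frac12+\theta\le1$ times (8), we obtain

$$V_{t+1}-V_t\le-\kappa\|w_t\|^2+\theta\eta e_t-\theta\tau\|v_t\|^2+\tau\ell\|w_t\|\|v_t\|+\frac{\tau^2\ell}2\|v_t\|^2.$$

We bound the positive terms using

$$\theta\eta e_t\le\frac\kappa2\|w_t\|^2,\qquad\tau\ell\|w_t\|\|v_t\|\le\frac\kappa4\|w_t\|^2+\frac{\tau^2\ell^2}\kappa\|v_t\|^2,$$

$$\frac{\tau^2\ell^2}\kappa+\frac{\tau^2\ell}2\le\frac{3\tau^2\ell^2}{2\kappa}\le\frac{\kappa\tau}{4\ell}.$$

The result is

$$V_{t+1}-V_t\le-\frac\kappa4\Big(\|w_t\|^2+\frac\tau\ell\|v_t\|^2\Big).\tag{13}$$

Hoffman's theorem (1952) states that the distance to the solution set of a consistent finite linear system is at most a constant times the violation of that system. Applied to $N$, it gives $\operatorname{dist}(\zeta,N)\le C_H\|B^\top\zeta\|$ for all $\zeta\in K$. Since $B^\top\zeta_t=v_t-Aw_t-B^\top(\eta u_t+cu_t')$, (4) gives

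$$\Delta_t\le C_H\big(\|v_t\|+2\ell\|w_t\|\big).$$

By (12), the right side of (13) is therefore at most $-\epsilon V_t$, for some $\epsilon\in(0,1)$ independent of the trajectory. Thus $H_t\le5(1-\epsilon)^{t-1}H_1$. Moreover, $H_1$ is at most a constant times $D(z_0)^2$, because $D(z_1)\le\operatorname{Lip}(T_0)D(z_0)$.

For (AL), we have $(x_t,y_t)=(w_t,\zeta_{t+1})$, so (1) holds. For (OA), we have $y_t=\zeta_t$ and $x_t=\gamma x_{t-1}+(1-\gamma)w_t$, with $\gamma=c/(c+\eta)<1$. The geometric bound on $w_t$ therefore gives one on $x_t$, and (1) holds again. Lemma 2 completes the proof. ∎

### A.5 Loss of Stability Below the Threshold

For $a>0$, define $F(a)=a+\tau\,\phi(c+\eta+\eta/a)$.

**Lemma 4.** *If $F$ takes a negative value, there are a unit vector $\xi$ and a number $\sigma>1$ such that both models have a trajectory with $x_t=\sigma^t\xi$ for all $t\ge0$.*

*Proof.* The function $F$ is continuous and tends to $+\infty$ as $a\to\infty$, so it has a zero $a>0$. Put $\sigma=1+a$ and $r=c+\eta+\eta/a$. Then

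$$1-\tau\phi(r)=\sigma,\qquad(r-c)a=\eta\sigma.\tag{14}$$

Let $\xi$ attain $\phi(r)$, and write $b=B\xi$ and $p=P_Kb$. The function minimized in Definition 2 is continuously differentiable, so Lagrange's rule shows that $A\xi+rB^\top p$ is a multiple of $\xi$. Taking the inner product with $\xi$ identifies the multiple:

$$A\xi+rB^\top p=\phi(r)\xi.$$

By (14), a primal step from $\sigma^t\xi$ with multiplier $r\sigma^tp$ leads to $\sigma^{t+1}\xi$. We check by induction that each model uses this multiplier. We use the coordinatewise identity $P_K(\alpha p+\alpha'b)=(\alpha+\alpha')p$ for $\alpha,\alpha'\ge0$.

For (AL), start from $x_0=\xi$ and $y_0=(r-c)p$. If $x_t=\sigma^t\xi$ and $y_t=(r-c)\sigma^tp$, then $P_K(y_t+cBx_t)=r\sigma^tp$. By (14), the next multiplier is $y_{t+1}=y_t+\eta\sigma^{t+1}p=(r-c)\sigma^{t+1}p$.

For (OA), start from $x_{-1}=x_0=\xi$ and $y_0=(r-\eta)p$. Then $y_1=rp$. For $t\ge1$, the induction hypothesis and the identity $\eta\sigma+ca=ra$ give

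$$y_{t+1}=\sigma^{t-1}P_K\big(rp+(\eta\sigma+ca)b\big)=r\sigma^tp.\qquad∎$$

**Proof of Theorem 1(b).** Lemma 1 gives $\phi(r)<0$. Let $a=\eta/(r-c-\eta)$, so that $c+\eta+\eta/a=r$. The bound on $\eta$ gives $0<a<\tau|\phi(r)|$, and hence $F(a)<0$. By Lemma 4, both models violate (1). Lemma 2 completes the proof. ∎

**Proof of Theorem 1(c).** By Lemma 1, SOSC fails. Thus $\alpha=\min\{\xi^\top A\xi:\xi\in\mathcal C,\ \|\xi\|=1\}\le0$.

If $\alpha<0$, then $\phi\le\alpha$ everywhere. Hence $F(a)<0$ for $0<a<\tau|\alpha|$, and Lemma 4 applies.

If $\alpha=0$, a unit vector $\xi$ attaining it minimizes $\frac12x^\top Ax$ over the polyhedral cone $\mathcal C$. The KKT conditions are necessary under linear constraints. So there is $\nu\in K$ with $A\xi+B^\top\nu=0$ and $\nu_i(B\xi)_i=0$ for all $i$. It follows that $P_K(\nu+kB\xi)=\nu$ for all $k>0$. The state with primal entries $\xi$ and multiplier $\nu$ is then a fixed point of each model outside $Z_0$.

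In either case (1) fails, and Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 2

In this subsection, write $p_t=y_{t+1}$, $v_t=\nabla_xL(x_t,p_t)$ and $z_t=(x_t,p_t)$. Note that $z_0$ does not depend on $\tau$. Let $\|(x,p)\|_\tau^2=\frac\eta\tau\|x\|^2+\|p\|^2$. For $\bar z=(\bar x,\bar y)\in\Sigma$ and $z=(x,p)$, define

$$\Gamma_{\bar z}(x)=L(x,\bar y)-L(\bar x,\bar y)\ge0,$$

$$\Phi_{\bar z}(z)=\tfrac12\|z-\bar z\|_\tau^2-\eta\langle\nabla_xL(x,p),x-\bar x\rangle+c\,\Gamma_{\bar z}(x).$$

**Choice of step-size.** Fix $z^*=(x^*,y^*)\in\Sigma$. Let $R=2\|x_0-x^*\|+1$ and $\varrho=R\sqrt{\eta/\tau}$. Let $X$ be the closed ball of radius $2R$ about $x^*$, and let $\Omega=X\times\{p:\|p-y^*\|\le2\varrho\}$. Put

$$M=\max_X\|\nabla G\|,\qquad\beta=\max_\Omega\|\nabla_x^2L\|.$$

The constant $M$ is independent of $\tau$, and $\beta=O(1+\tau^{-1/2})$. For all sufficiently small $\tau$,

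$$\tau(\beta+cM^2)\le\tfrac14,\qquad\|z_0-z^*\|_\tau\le\tfrac\varrho2,\qquad c\,\Gamma_{z^*}(x_0)\le\tfrac{\varrho^2}{16}.\tag{15}$$

Fix such a $\tau$. For $\bar z\in\Sigma\cap\Omega$, $x\in X$ and any $p$, we have $\|\nabla_xL(x,p)\|\le\beta\|x-\bar x\|+M\|p-\bar y\|$. Young's inequality and (15) give

$$\eta|\langle\nabla_xL(x,p),x-\bar x\rangle|\le\eta(\beta+\eta M^2)\|x-\bar x\|^2+\tfrac14\|p-\bar y\|^2\le\tfrac14\|z-\bar z\|_\tau^2.$$

Consequently,

$$\tfrac14\|z-\bar z\|_\tau^2\le\Phi_{\bar z}(z)\le\tfrac34\|z-\bar z\|_\tau^2+c\,\Gamma_{\bar z}(x),\qquad\Gamma_{\bar z}(x)\le\tfrac\beta2\|x-\bar x\|^2.\tag{16}$$

In particular, $\Phi_{z^*}(z_0)\le\varrho^2/4$.

**One step.** Let $t\ge1$, and suppose that $z_{t-1}\in\Omega$ and $x_t\in X$. Fix $\bar z\in\Sigma$. Write $\delta=p_t-p_{t-1}$, $e=G(x_t)-G(x_{t-1})$ and $\Gamma_t=\Gamma_{\bar z}(x_t)$. Expanding $x_t=x_{t-1}-\tau v_{t-1}$ gives

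$$\begin{aligned}\Phi_{\bar z}(z_t)-\Phi_{\bar z}(z_{t-1})={}&\tfrac12\|p_t-\bar y\|^2-\tfrac12\|p_{t-1}-\bar y\|^2+\tfrac{\eta\tau}2\|v_{t-1}\|^2\\&-\eta\langle v_t,x_t-\bar x\rangle+c(\Gamma_t-\Gamma_{t-1}).\end{aligned}$$

The projection in (OA) gives

$$\tfrac12\|p_t-\bar y\|^2-\tfrac12\|p_{t-1}-\bar y\|^2\le-\tfrac12\|\delta\|^2+\langle p_t-\bar y,\ \eta G(x_t)+ce\rangle.$$

Convexity of $L(\cdot,p_t)$ and the saddle inequalities $L(\bar x,p_t)\le L(\bar x,\bar y)\le L(x_t,\bar y)$ give

$$\langle v_t,x_t-\bar x\rangle\ge L(x_t,p_t)-L(\bar x,p_t)\ge\langle p_t-\bar y,G(x_t)\rangle.$$

The descent lemma gives

$$\langle p_{t-1}-\bar y,e\rangle+\Gamma_t-\Gamma_{t-1}=L(x_t,p_{t-1})-L(x_{t-1},p_{t-1})\le-\tau\big(1-\tfrac{\tau\beta}2\big)\|v_{t-1}\|^2.$$

Finally, $\|e\|\le M\tau\|v_{t-1}\|$, so $c\langle\delta,e\rangle\le\frac14\|\delta\|^2+c^2M^2\tau^2\|v_{t-1}\|^2$. Combining these estimates with (15) and $\eta\le c$ yields

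$$\Phi_{\bar z}(z_t)-\Phi_{\bar z}(z_{t-1})\le-\tfrac14\|p_t-p_{t-1}\|^2-\tfrac{c\tau}4\|v_{t-1}\|^2.\tag{17}$$

**Boundedness.** Suppose that $\|z_{t-1}-z^*\|_\tau\le\varrho$ and $\Phi_{z^*}(z_{t-1})\le\varrho^2/4$. Then $z_{t-1}\in\Omega$, and

$$\|x_t-x^*\|\le R+\tau(\beta R+M\varrho)\le R+\tfrac R4+\tfrac R2.$$

So $x_t\in X$, and (17) and (16) give the same two bounds for $z_t$. By induction, these bounds and (17) hold for all $t\ge1$.

**Convergence.** Since $p_t=P_Y(p_{t-1}+\eta G(x_{t-1})+(\eta+c)e)$,

$$\mathcal R(z_{t-1})\le\|p_t-p_{t-1}\|+\big(1+(\eta+c)M\tau\big)\|v_{t-1}\|.\tag{18}$$

Summing (17) with $\bar z=z^*$ shows that $\mathcal R(z_t)\to0$. The bounded sequence $z_t$ therefore has a cluster point $z_\infty\in\Sigma$, which lies in the interior of $\Omega$. By (17), $\Phi_{z_\infty}(z_t)$ is nonincreasing, and it tends to zero along a subsequence. By (16), $z_t\to z_\infty$.

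**Linear rate.** Let $\Psi_t=\min_{\bar z\in\Sigma\cap\Omega}\Phi_{\bar z}(z_t)\ge0$. Applying (17) at a minimizer for time $t-1$ shows that $\Psi_t$ satisfies the same decrease. For large $t$, a KKT pair nearest to $z_t$ lies in $\Omega$. Then (16), the error bound, (18) and (17) give

$$\Psi_t\le C_1\operatorname{dist}(z_t,\Sigma)^2\le C_2\mathcal R(z_t)^2\le C_3(\Psi_t-\Psi_{t+1}).$$

Thus $\Psi_t$ decays geometrically. By (17), $\|z_{t+1}-z_t\|=O(\sqrt{\Psi_t})$, so $z_t$ converges R-linearly. ∎

### A.7 Proof of Proposition 2

Here (AL) reads $x_{t+1}=-[y_t+2x_t]_+$ and $y_{t+1}=[y_t+2x_{t+1}]_+$. For $t\ge1$ we have $x_t\le0$, and hence

$$|x_{t+1}|\le y_t,\qquad y_{t+1}\le y_t,\qquad y_{t+2}=\big[y_t-2|x_{t+1}|-2|x_{t+2}|\big]_+.$$

Moreover, $|x_{t+2}|\ge y_{t+1}-2|x_{t+1}|\ge y_t-4|x_{t+1}|$. It follows that $|x_{t+1}|+|x_{t+2}|\ge y_t/4$, so $y_{t+2}\le y_t/2$. Since $\|z_1\|=O(\|z_0\|)$, (AL) is linearly stable.

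The method (OA) reads $y_{t+1}=[y_t+4x_t-2x_{t-1}]_+$ and $x_{t+1}=-y_{t+1}$. Start from $x_{-1}=x_0=0$ and $y_0=\varepsilon>0$. Induction gives $x_{2k}=0$ and $x_{2k+1}=-2^k\varepsilon$ for all $k\ge0$. ∎
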